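# Error estimates of Newton-type methods in Hilbert scales for smooth nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iteratively regularized Newton-type methods in Hilbert scales, stopped by the discrepancy principle. We assume that $\|F'(x)h\|$ is bounded above by a multiple of $\|h\|_{-a}$ near the solution, and below by such a multiple at the solution, where $a>0$. We show that smoothness of $F$ can then replace the usual structural condition on the nonlinearity. If $F'$ is of Hölder class $C^\kappa$, with any $\kappa>0$, and the initial error is small in $X_{a/\kappa}$, order optimal estimates hold for every smoothness index $\mu\ge a/\kappa$ covered by the penalty. An exponential penalty covers all $\mu$. For analytic $F$, smallness in a logarithmic norm suffices. Examples show that no reconstruction method can lower these thresholds on the classes of operators considered.

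## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subset X\to Y$ be Fréchet differentiable. We want to recover a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y_0 \tag{1.1}$$

from an initial guess $x_0$ and data $y_\delta$ with

$$\|y_\delta-y_0\|\le\delta,\qquad \delta>0. \tag{1.2}$$

The iteratively regularized Gauss–Newton method [1, 2] and its variants with other filter functions [14] are standard tools for this purpose. Jin [10] combined them with regularization in a Hilbert scale $(X_r)$, which goes back to Natterer [15] and Tautenhahn [18] for linear problems. He assumed that, in a ball around $x^\dagger$,

$$m\|h\|_{-a}\le\|F'(x)h\|\le M\|h\|_{-a}, \tag{1.3}$$

$$F'(x)=R_xF'(x^\dagger),\qquad \|I-R_x\|\le\eta, \tag{1.4}$$

with $\eta$ small. The penalty is the norm of $X_s$, and the iteration is stopped at the first index $n_\delta$ with residual at most $\tau\delta$, where $\tau$ is large enough. If $\|x_0-x^\dagger\|$ is small and $0\le\mu\le a+2s$, then [10, theorem 2.1] gives

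$$\|x_{n_\delta}-x^\dagger\|_r\le C\|x_0-x^\dagger\|_\mu^{\frac{a+r}{a+\mu}}\delta^{\frac{\mu-r}{a+\mu}},\qquad -a\le r\le\mu. \tag{1.5}$$

Condition (1.3) describes the degree of ill-posedness. Condition (1.4), taken from [6], restricts the structure of the nonlinearity, and later work has tried to avoid it. Jin and Tautenhahn [12] treated the case $s=0$ for every $\tau>1$. They showed that Lipschitz continuity of $F'$ is enough if $x_0-x^\dagger=F'(x^\dagger)^*u$ with small $u$, which under (1.3) means $\mu\ge a$. For rougher solutions they again need structural conditions. Following Neubauer [16], they considered in [13] the assumption

$$\|(F'(x)-F'(x^\dagger))h\|\le K_0\|x-x^\dagger\|^\beta\|h\|_{-b},\qquad 0\le b\le a,\quad 0<\beta\le1, \tag{1.6}$$

and proved (1.5) for methods of Levenberg–Marquardt type when $(a-b)/\beta<\mu\le b+2s$ and $\|x_0-x^\dagger\|_\mu$ is small; see also [11]. For $b>0$, (1.6) is again a structural condition, while for $b=0$ it does not reach below $\mu=a$. The same barrier occurs in the stability theorem of Stefanov and Uhlmann [17], which rests on a quadratic bound for the Taylor remainder. The results on Tikhonov regularization in [4, 8, 9] take a stability estimate for the nonlinear operator as a hypothesis.

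In this paper we remove (1.4) and use the higher derivatives of $F$ instead. Suppose that (1.3) holds with $a>0$ and that $F'$ is of class $C^\kappa$. We prove (1.5) for $a/\kappa\le\mu\le a+2s$, provided $\|x_0-x^\dagger\|_{a/\kappa}$ is small. Thus for $F\in C^\infty$ the local estimate holds for every $\mu\in(0,a+2s]$ with no further condition on the nonlinearity. We also allow general penalties, and with an exponential one the restriction $\mu\le a+2s$ disappears. For the usual filters any $\tau>1$ may be used.

The threshold $a/\kappa$ is exact. Below it, there are operators in the class for which the worst-case error of every method stays positive as $\delta\to0$. We determine the order of this error and show that the Newton-type methods attain it with a modified stopping rule. We also find the exact logarithmic threshold for analytic and Gevrey operators.

The methods and results are stated in section 2.2 and proved in section 2.3. Section 3 contains the lower bounds and further examples.

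## 2. Newton-type methods in Hilbert scales

### 2.1. Hilbert scales

Let $L$ be a densely defined, selfadjoint and strictly positive operator in $X$. After multiplication by a constant we may assume $L\ge I$. We put $\Lambda=L^{1/2}$ and denote by $X_r$ the completion of $\bigcap_kD(L^k)$ in the norm $\|h\|_r=\|\Lambda^rh\|$. We shall use the interpolation inequality (see [5])

$$\|h\|_r\le\|h\|_{-a}^{\frac{\mu-r}{a+\mu}}\|h\|_\mu^{\frac{a+r}{a+\mu}},\qquad -a\le r\le\mu, \tag{2.1}$$

where $a>0$ and $\mu\ge0$. For $N>0$ let $P_N$ be the spectral projection of $\Lambda$ for the interval $(0,N]$, and let $Q_N=I-P_N$. Then

$$\|P_Nh\|\le N^a\|h\|_{-a},\qquad \|Q_Nh\|_{-a}\le N^{-a}\|Q_Nh\|. \tag{2.2}$$

The analysis is carried out in the norms

$$|h|_N:=\|h\|_{-a}+N^{-a}\|h\|.$$

As in the theory of variable Hilbert scales [7], we describe the penalty by a continuous nondecreasing function $w:(0,\infty)\to(0,\infty)$. We set

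$$W=w(\Lambda),\qquad v(\lambda)=\lambda^aw(\lambda)^2 .$$

The operator $W^{-1}$ is bounded, and $v$ increases to infinity. We say that $\mu\ge0$ is *covered* if $\lambda^{-\mu}v(\lambda)$ is nondecreasing for large $\lambda$. If $\mu$ is covered, so is every smaller nonnegative index. The choice $w(\lambda)=\lambda^s$ with $s\ge0$ is that of [10] and covers exactly $0\le\mu\le a+2s$. The choice $w(\lambda)=\exp\lambda$ covers every $\mu\ge0$.

### 2.2. The methods

We write $A=F'(x^\dagger)$ and assume that

$$x_0\in B_\rho(x^\dagger):=\{x:\|x-x^\dagger\|\le\rho\}\subset \operatorname{int}D(F). \tag{2.3}$$

Of (1.3) we keep the lower bound only at the solution. That is, we assume that there are $a,m,M>0$ with

$$\|Ah\|\ge m\|h\|_{-a},\qquad \|F'(x)h\|\le M\|h\|_{-a},\qquad h\in X,\ x\in B_\rho(x^\dagger). \tag{2.4}$$

Multiplying $w$ by a constant if necessary, we also assume

$$\|F'(x)W^{-1}\|\le1,\qquad x\in B_\rho(x^\dagger). \tag{2.5}$$

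Let $g_\alpha:[0,1]\to\mathbb R$, $0<\alpha\le\alpha_0$, be continuous, and put $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. We require a constant $c_0$ such that

$$(\alpha+\lambda)|g_\alpha(\lambda)|\le c_0,\qquad (\alpha+\lambda)|r_\alpha(\lambda)|\le c_0\alpha \tag{2.6}$$

for all these $\alpha$ and $\lambda$. The filter conditions of [10] imply (2.6). We set $\tau_0=\sup_{\alpha,\lambda}|r_\alpha(\lambda)|$, so that $1\le\tau_0\le c_0$. The regularization parameters satisfy

$$\alpha_n>0,\qquad 1\le\alpha_n/\alpha_{n+1}\le p,\qquad \alpha_n\to0. \tag{2.7}$$

With $A_n=F'(x_n)$ and $B_n=A_nW^{-1}$, the iteration is

$$x_{n+1}=x_0-W^{-1}g_{\alpha_n}(B_n^*B_n)B_n^*\big(F(x_n)-y_\delta-A_n(x_n-x_0)\big). \tag{2.8}$$

It is stopped at the first index $n_\delta$ for which

$$\|F(x_{n_\delta})-y_\delta\|\le\tau\delta. \tag{2.9}$$

We write $e_n=x_n-x^\dagger$.

We consider two ordinary smoothness conditions on $B_\rho(x^\dagger)$. All derivatives are Fréchet derivatives with respect to the norms of $X$ and $Y$.

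**(H$_\kappa$)** Here $\kappa>0$, and $k$ is the integer with $k<\kappa\le k+1$. The derivative $F^{(k+1)}$ exists and satisfies $\|F^{(k+1)}(x)-F^{(k+1)}(z)\|\le K\|x-z\|^{\kappa-k}$.

**(G$_\sigma$)** Here $\sigma\ge1$. All derivatives of $F$ exist, and $\|F^{(k+1)}(x)\|\le KR^k(k!)^\sigma$ for $k=0,1,\dots$.

Condition (H$_1$) is Lipschitz continuity of $F'$. An operator that is real analytic near $x^\dagger$ satisfies (G$_1$) on a small ball.

Our main result is as follows.

**Theorem 2.1.** *Assume (2.3)–(2.7) and $\tau>\tau_0$. In each of the following cases there is an $\varepsilon>0$ such that, under the stated conditions, $n_\delta$ is finite and $x_n\in B_\rho(x^\dagger)$ for $0\le n\le n_\delta$.*

*(i) Let $F$ satisfy (H$_\kappa$), and let $\mu\ge a/\kappa$ be covered. If $e_0\in X_\mu$ and $\|e_0\|_{a/\kappa}\le\varepsilon$, then*

$$\|x_{n_\delta}-x^\dagger\|_r\le C\|e_0\|_\mu^{\frac{a+r}{a+\mu}}\delta^{\frac{\mu-r}{a+\mu}},\qquad -a\le r\le\mu. \tag{2.10}$$

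*(ii) Let $F$ satisfy (H$_\kappa$), and let $0\le\mu<a/\kappa$ be covered. Suppose that $\|e_0\|_\mu\le E$ with $0<E\le\varepsilon$. Put $\delta_*=(E/\varepsilon)^{a(1+\kappa)/(a-\kappa\mu)}$ and replace $\delta$ in (2.9) by $\max\{\delta,\delta_*\}$. Then*

$$\|x_{n_\delta}-x^\dagger\|_r\le C\Big(E^{\frac{a+r}{a+\mu}}\delta^{\frac{\mu-r}{a+\mu}}+E^{\frac{a-\kappa r}{a-\kappa\mu}}\Big),\qquad -a\le r\le\mu. \tag{2.11}$$

*(iii) Let $F$ satisfy (G$_\sigma$), and suppose that $\|\log^\sigma(3+\Lambda)e_0\|\le\varepsilon$. Then $\|x_{n_\delta}-x^\dagger\|=O(|\log\delta|^{-\sigma})$ as $\delta\to0$, and (2.10) holds for every covered $\mu$ with $e_0\in X_\mu$.*

*The constants $\varepsilon$ and $C$ depend only on $\mu$, the parameters of the method, $a,m,M,\rho$ and the constants in the smoothness condition. In (i) and (iii), $\varepsilon$ is independent of $\mu$.*

We derive this from a more general statement, which also contains the theorem of [10] for $a>0$. Call a function $\ell:(0,\infty)\to(0,\rho]$ *admissible for* $\eta>0$ if

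$$\|(F'(x)-A)h\|\le\eta|h|_N\qquad\text{whenever } h\in X,\ N>0,\ \|x-x^\dagger\|\le\ell(N). \tag{2.12}$$

The ball on which this perturbation bound is required may therefore shrink as $N$ grows. We measure the regularity of the initial error by

$$d(N)=\big\|\min\{1,v(\Lambda)/v(N)\}\,e_0\big\|. \tag{2.13}$$

The function $d$ is nonincreasing, is bounded by $\|e_0\|$, and tends to zero by dominated convergence.

**Theorem 2.2.** *Assume (2.3)–(2.7) and $\tau>\tau_0$. There are positive constants $\eta_0,\varepsilon_0,C$, depending only on $a,m,M$ and the parameters of the method, with the following property. If $\ell$ is admissible for $\eta_0$ and*

$$d(N)\le\varepsilon_0\max\{\ell(N),N^a\delta\}\qquad\text{for all }N>0, \tag{2.14}$$

*then $n_\delta$ is finite, $x_n\in B_\rho(x^\dagger)$ for $0\le n\le n_\delta$, and*

$$\|e_{n_\delta}\|_{-a}\le C\delta,\qquad \|e_{n_\delta}\|\le C\inf_{N>0}\big(d(N)+N^a\delta\big). \tag{2.15}$$

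*Moreover, (2.10) holds for every covered $\mu$ with $e_0\in X_\mu$, with a constant that also depends on $\mu$.*

Two standard filters illustrate the assumptions. For $g_\alpha(\lambda)=(\alpha+\lambda)^{-1}$ we have $c_0=\tau_0=1$. This is the iteratively regularized Gauss–Newton method, in which $x_{n+1}$ minimizes

$$\|F(x_n)+A_n(x-x_n)-y_\delta\|^2+\alpha_n\|W(x-x_0)\|^2 .$$

For the Newton–Landweber method, $g_\alpha(\lambda)=\sum_{0\le j<\lceil1/\alpha\rceil}(1-\lambda)^j$, and we may take $c_0=2+\alpha_0$ and $\tau_0=1$. In both cases every $\tau>1$ is allowed.

**Remark 2.1.** An operator of class $C^\infty$ satisfies (H$_\kappa$) for each $\kappa$ on a sufficiently small ball. Take $w(\lambda)=c\exp\lambda$, with $c$ chosen for (2.5). Under (2.4), one and the same iteration then satisfies (2.10) for every $\mu>0$, once $\|e_0\|_\mu$ is below a bound depending on $\mu$. In [10, remark 2.2] the restriction $\mu\le a+2s$ is lifted only when $L$ commutes with $F'(x)^*F'(x)$.

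**Remark 2.2.** Under (1.4) with $\eta M\le\eta_0$, the constant function $\ell=\rho$ is admissible, and (2.14) holds if $\|e_0\|\le\varepsilon_0\rho$. This recovers [10, theorem 2.1] for $a>0$. The requirement $\tau>1+\tau_1\sqrt p$ made there, where $\tau_1\ge\sup|\lambda g_\alpha(\lambda)|$, is relaxed to $\tau>\tau_0$. Also, (2.15) gives convergence as $\delta\to0$ without a source condition.

**Remark 2.3.** Splitting $h=P_Nh+Q_Nh$ gives $\|h\|_{-b}\le N^{a-b}|h|_N$ for $0\le b\le a$. Hence under (1.6) the function $\ell(N)=\min\{\rho,(\eta_0N^{b-a}/K_0)^{1/\beta}\}$ is admissible. The proof of theorem 2.1(i) then gives (2.10) for every covered $\mu\ge(a-b)/\beta$, if $\|e_0\|_{(a-b)/\beta}$ is small. For $\kappa\le1$ the threshold $a/\kappa$ agrees with that found in [13] for $b=0$ and a different iteration. The lowering of the threshold occurs for $\kappa>1$.

**Remark 2.4.** All these results are local. Negative values of $s$, which [13] permits, are not treated. The rule in theorem 2.1(ii) uses a priori information when $\delta<\delta_*$, whereas in (i) and (iii) the method needs no knowledge of $\mu$, $\kappa$ or $\sigma$.

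### 2.3. Error estimates

We first show that smoothness produces admissible functions. Along a line, $F'(x)h$ is bounded in terms of the weak norm of $h$, while its high derivatives are bounded in terms of $\|h\|$. We interpolate between these bounds by the classical polynomial argument behind inequalities of Landau–Kolmogorov type. It uses Bernstein's inequality [3, chapter 4]: if a real polynomial $q$ of degree at most $k$ satisfies $|q|\le S$ on $[-T,T]$, then $|q'(t)|\le kS(T^2-t^2)^{-1/2}$ for $|t|<T$.

**Lemma 2.1.** *Assume (2.3) and (2.4), and let $\eta>0$. There is a constant $c>0$ such that the following function is admissible for $\eta$:*

$$\ell(N)=c\min\{1,N^{-a/\kappa}\}\ \text{ under (H}_\kappa),\qquad \ell(N)=c\log^{-\sigma}(3+N)\ \text{ under (G}_\sigma).$$

*Proof.* Assume (H$_\kappa$), and let $0<T\le\rho$ and $0<\theta\le1/2$. We claim that $\|x-x^\dagger\|\le\theta T/(k+1)$ implies

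$$\|(F'(x)-A)h\|\le2\theta M\|h\|_{-a}+(2\theta+\theta^\kappa)\frac{KT^\kappa}{k!}\|h\|. \tag{2.16}$$

Write $x=x^\dagger+t_0u$ with $\|u\|=1$ and $t_0\ge0$. For a unit vector $y\in Y$ put

$$f(t)=(F'(x^\dagger+tu)h,y),\qquad |t|\le T,$$

and let $q$ be the Taylor polynomial of $f$ of degree $k$ at $0$. By (2.4) and Taylor's formula,

$$|f(t)|\le M\|h\|_{-a},\qquad |f(t)-q(t)|\le K\|h\|\,|t|^\kappa/k! .$$

Thus $|q|\le S:=M\|h\|_{-a}+KT^\kappa\|h\|/k!$ on $[-T,T]$, and Bernstein's inequality gives $|q'|\le2kS/T$ on $[0,T/2]$. Since $q(0)=f(0)$,

$$|f(t_0)-f(0)|\le\frac{2kt_0}{T}S+\frac{Kt_0^\kappa}{k!}\|h\|\le2\theta S+\theta^\kappa\frac{KT^\kappa}{k!}\|h\| .$$

Taking the supremum over $y$ proves (2.16).

For the first assertion take $T=\rho\min\{1,N^{-a/\kappa}\}$, so that $T^\kappa\le\rho^\kappa N^{-a}$. Choose $\theta$ with $2\theta M\le\eta$ and $(2\theta+\theta^\kappa)K\rho^\kappa\le\eta$. Then (2.12) holds with $c=\theta\rho/(k+1)$.

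Under (G$_\sigma$), condition (H$_j$) holds for every integer $j\ge1$, with $k=j-1$ and constant $K_j=KR^j(j!)^\sigma$. Take

$$j=\lceil a\log(3+N)\rceil,\qquad T=T_0j^{1-\sigma},\qquad T_0=\min\{\rho,1/(6R)\}.$$

Using $j!\le j^j$ we find

$$\frac{K_jT^j}{(j-1)!}\le Kj\,(RTj^{\sigma-1})^j\le Kj\,6^{-j}\le K\exp(-j)\le KN^{-a}.$$

If $2\theta M\le\eta$ and $3\theta K\le\eta$, then (2.16) gives (2.12) on the ball of radius $\theta T_0j^{-\sigma}$. As $j\le(a+1)\log(3+N)$, we may take $c=\theta T_0(a+1)^{-\sigma}$. □

We turn to the iteration. The function $N^av(N)$ increases continuously from $0$ to $\infty$, so we can define $N_n$ and $\omega_n$ by

$$\alpha_nN_n^av(N_n)=1,\qquad \omega_n=N_n^{-a}d(N_n)=\alpha_nv(N_n)d(N_n). \tag{2.17}$$

The sequence $N_n$ is nondecreasing and tends to infinity. The function $v(N)d(N)=\|\min\{v(N),v(\Lambda)\}e_0\|$ is nondecreasing. The two expressions for $\omega_n$ and (2.7) therefore give

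$$\omega_{n+1}\le\omega_n\le p\,\omega_{n+1},\qquad \omega_n\to0. \tag{2.18}$$

The next lemma estimates one step. We do not assume $e_0\in D(W)$. As is customary for oversmoothing penalties [15, 8], we separate the rough part of $e_0$, and we put

$$z_n=e_{n+1}-Q_{N_n}e_0,\qquad \xi_n=F(x_n)-y_\delta-A_ne_n .$$

**Lemma 2.2.** *Assume (2.3)–(2.7). Suppose that $x_n\in B_\rho(x^\dagger)$ and $\|(A_n-A)h\|\le\frac m4|h|_{N_n}$ for all $h\in X$. Then $z_n\in D(v(\Lambda))$ and*

$$\|z_n\|_{-a}+\alpha_n\|v(\Lambda)z_n\|\le C_1(\omega_n+\|\xi_n\|), \tag{2.19}$$

$$\|A_ne_{n+1}+\xi_n\|\le\tau_0\|\xi_n\|+C_1\omega_n, \tag{2.20}$$

*where $C_1$ depends only on $m$, $M$ and $c_0$.*

*Proof.* We omit the index $n$ from $\alpha,N,\omega,B,z,\xi$, and put $G=\alpha I+B^*B$. Since $N^{-a}=\sqrt\alpha\,w(N)$, splitting $h=P_Nh+Q_Nh$ gives

$$N^{-a}\|h\|\le\|h\|_{-a}+\sqrt\alpha\|Wh\|,\qquad h\in D(W).$$

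By (2.4) and the hypothesis on $A_n$,

$$m\|h\|_{-a}\le\|A_nh\|+\tfrac m4\big(2\|h\|_{-a}+\sqrt\alpha\|Wh\|\big).$$

With $h=W^{-1}u$ and $c_1=2/m+1/2$, this yields

$$\|W^{-1}u\|_{-a}\le c_1\|G^{1/2}u\|,\qquad u\in X. \tag{2.21}$$

Let $f=P_Ne_0$. By (2.13) and (2.17), $\|v(\Lambda)f\|\le v(N)d(N)=\omega/\alpha$. Hence

$$|(Wf,u)|=|(v(\Lambda)f,\Lambda^{-a}W^{-1}u)|\le c_1\frac\omega\alpha\|G^{1/2}u\|.$$

The choice $u=G^{-1}Wf$ gives

$$\|G^{-1/2}Wf\|\le c_1\omega/\alpha. \tag{2.22}$$

Next put $\zeta=A_nQ_Ne_0+\xi$. Since $\|Q_Ne_0\|\le d(N)$, (2.2) and (2.4) give $\|\zeta\|\le M\omega+\|\xi\|$. The iteration (2.8) reads

$$z=f-W^{-1}g_\alpha(B^*B)B^*(BWf+\zeta), \tag{2.23}$$

so that

$$Wz=r_\alpha(B^*B)Wf-g_\alpha(B^*B)B^*\zeta .$$

By (2.6) and the spectral theorem,

$$\|Gr_\alpha(B^*B)\|\le c_0\alpha,\qquad \|G^{1/2}g_\alpha(B^*B)B^*\|\le c_0,\qquad \|g_\alpha(BB^*)\|\le c_0/\alpha .$$

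In particular, (2.22) implies $\|G^{1/2}r_\alpha(B^*B)Wf\|\le c_0c_1\omega$. Applying (2.21) to $u=Wz$, we obtain

$$\|z\|_{-a}\le c_0c_1(c_1\omega+\|\zeta\|).$$

For the strong norm, rewrite (2.23) as

$$z=f-W^{-2}A_n^*y,\qquad y=g_\alpha(BB^*)(BWf+\zeta).$$

We have $g_\alpha(BB^*)BWf=Bg_\alpha(B^*B)G^{1/2}\,G^{-1/2}Wf$, and therefore $\alpha\|y\|\le c_0(c_1\omega+\|\zeta\|)$. By duality, the upper bound in (2.4) gives $A_n^*y\in X_a$ and $\|A_n^*y\|_a\le M\|y\|$. Since $v(\Lambda)W^{-2}=\Lambda^a$, it follows that $z\in D(v(\Lambda))$ and

$$\alpha\|v(\Lambda)z\|\le\omega+Mc_0(c_1\omega+\|\zeta\|).$$

This proves (2.19). Finally,

$$A_ne_{n+1}+\xi=BWz+\zeta=Br_\alpha(B^*B)Wf+r_\alpha(BB^*)\zeta .$$

The norm of the right-hand side is at most $c_0c_1\omega+\tau_0(M\omega+\|\xi\|)$. As $\tau_0\le c_0$, we obtain (2.20). □

We now fix the constants of theorem 2.2, in the following order:

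$$\begin{gathered}
C_0=(1+N_0^a)\max\{1,v(N_0)/v(1)\},\qquad C_2=C_1+\tau_0+2,\qquad \gamma=\frac{\tau-\tau_0}{\max\{pC_2,MC_0\}},\\
C_3=C_1(2+1/\gamma),\qquad C_4=\max\{C_0,\,2p(1+C_3)\},\\
\eta_0=\min\Big\{\frac m4,\frac1{2C_4}\Big\},\qquad \varepsilon_0=\min\Big\{\gamma,\frac1{2C_4}\Big\}.
\end{gathered}$$

Following [12], we compare $n_\delta$ with an a priori index. Let $\tilde n$ be the first integer $n\ge0$ with $\omega_n\le\gamma\delta$. It exists by (2.18).

**Lemma 2.3.** *Under the assumptions of theorem 2.2, the iterates are well defined and lie in $B_\rho(x^\dagger)$ for $0\le n\le\tilde n$, and $n_\delta\le\tilde n$. For $0\le n<\tilde n$ we have*

$$\|z_n\|_{-a}+\alpha_n\|v(\Lambda)z_n\|\le C_3\omega_n,\qquad |e_{n+1}|_{N_n}\le C_4\omega_n/p. \tag{2.24}$$

*Proof.* We show by induction that, for $0\le n\le\tilde n$,

$$x_n\in B_\rho(x^\dagger),\qquad |e_n|_{N_n}\le C_4\omega_n. \tag{2.25}$$

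Since $d(N_0)\ge\min\{1,v(1)/v(N_0)\}\|e_0\|$ and $\|e_0\|_{-a}\le\|e_0\|$, we have $|e_0|_{N_0}\le C_0\omega_0$. This settles $n=0$.

Suppose that (2.25) holds for some $n<\tilde n$, and write $N=N_n$. Then $d(N)>\gamma N^a\delta\ge\varepsilon_0N^a\delta$, so (2.14) forces $d(N)\le\varepsilon_0\ell(N)$. Every $h$ with $|h|_N\le C_4\omega_n$ consequently satisfies

$$\|h\|\le C_4d(N)\le\ell(N)\le\rho .$$

This applies in particular to $e_n$, so the hypothesis of lemma 2.2 holds. For every such $h$, the mean value inequality and (2.12) give

$$\|F(x^\dagger+h)-y_0-A_nh\|\le\sup_{0\le t\le1}\|(F'(x^\dagger+th)-A_n)h\|\le2\eta_0|h|_N\le\omega_n. \tag{2.26}$$

Taking $h=e_n$ we find $\|\xi_n\|\le\delta+\omega_n\le(1+1/\gamma)\omega_n$. The first inequality in (2.24) now follows from (2.19).

By (2.2) and $N^{-a}=\alpha_nv(N)$,

$$|z_n|_N\le2\|z_n\|_{-a}+\alpha_n\|v(\Lambda)z_n\|\le2C_3\omega_n,\qquad |Q_Ne_0|_N\le2\omega_n .$$

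Adding these bounds gives the second inequality in (2.24). It implies $x_{n+1}\in B_\rho(x^\dagger)$, and by (2.18),

$$|e_{n+1}|_{N_{n+1}}\le|e_{n+1}|_N\le C_4\omega_{n+1}.$$

The induction is complete.

To bound the residual for $n<\tilde n$, we use the identity

$$F(x_{n+1})-y_\delta=\big[F(x_{n+1})-y_0-A_ne_{n+1}\big]+\big[A_ne_{n+1}+\xi_n\big]-\big[F(x_n)-y_0-A_ne_n\big].$$

Estimate (2.26) applies to the first and third brackets, and (2.20) to the second. Thus

$$\|F(x_{n+1})-y_\delta\|\le\tau_0\delta+C_2\omega_n .$$

If $\tilde n\ge1$, take $n=\tilde n-1$. Then $C_2\omega_n\le pC_2\gamma\delta\le(\tau-\tau_0)\delta$, so $x_{\tilde n}$ satisfies (2.9). If $\tilde n=0$, then (2.4) gives

$$\|F(x_0)-y_\delta\|\le\delta+M\|e_0\|_{-a}\le(1+MC_0\gamma)\delta\le\tau\delta .$$

In both cases $n_\delta\le\tilde n$. □

*Proof of theorem 2.2.* In view of lemma 2.3, only the error bounds remain. We first show that

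$$\|Q_Ne_n\|\le C_4d(N)\qquad\text{for all }N>0,\ 0\le n\le\tilde n. \tag{2.27}$$

This is clear for $e_0$. Let $n<\tilde n$. If $N\le N_n$, then (2.24) gives $\|e_{n+1}\|\le C_4d(N_n)\le C_4d(N)$. If $N>N_n$, then (2.24), (2.17) and the monotonicity of $vd$ give

$$\|Q_Ne_{n+1}\|\le\|Q_Ne_0\|+\frac{\|v(\Lambda)z_n\|}{v(N)}\le d(N)+C_3\frac{v(N_n)d(N_n)}{v(N)}\le(1+C_3)d(N).$$

This proves (2.27).

Let $e=e_{n_\delta}$; we may assume $e\ne0$. Choose $N$ such that $2N^a\|e\|_{-a}=\|e\|$. Then $\|P_Ne\|\le\|e\|/2$, so by (2.27) and (2.14),

$$\|e\|\le2C_4d(N)\le\max\{\ell(N),N^a\delta\}.$$

If $\|e\|\le N^a\delta$, then $\|e\|_{-a}\le\delta/2$. Otherwise $\|e\|\le\ell(N)$. Since $|e|_N=3\|e\|_{-a}$, (2.12) then yields

$$\|F(x_{n_\delta})-y_0-Ae\|\le3\eta_0\|e\|_{-a}\le\tfrac34m\|e\|_{-a}.$$

Together with (2.4), (2.9) and (1.2), this gives $\|e\|_{-a}\le4(1+\tau)\delta/m$. The first bound in (2.15) follows. The second is a consequence of $\|e\|\le N^a\|e\|_{-a}+\|Q_Ne\|$ and (2.27), both of which hold for every $N>0$.

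Now let $\mu$ be covered and $e_0\in X_\mu$. The function $\lambda^{-\mu}v(\lambda)$ is continuous, positive and eventually nondecreasing. Hence there is $c_\mu\ge1$ such that

$$\lambda^{-\mu}v(\lambda)\le c_\mu\,\tilde\lambda^{-\mu}v(\tilde\lambda),\qquad \min\{1,N_0\}\le\lambda\le\tilde\lambda. \tag{2.28}$$

It follows that $\min\{1,v(\lambda)/v(N)\}\le c_\mu(\lambda/N)^\mu$ for $\lambda\ge1$ and $N>0$. Therefore

$$d(N)\le c_\mu\min\{1,N^{-\mu}\}\|e_0\|_\mu. \tag{2.29}$$

For $n<\tilde n$ we split $z_n$ at $N_n$ and use (2.28), (2.24) and (2.29):

$$\|z_n\|_\mu\le N_n^{a+\mu}\big(\|z_n\|_{-a}+c_\mu\alpha_n\|v(\Lambda)z_n\|\big)\le c_\mu C_3N_n^\mu d(N_n)\le c_\mu^2C_3\|e_0\|_\mu .$$

Thus $\|e_n\|_\mu\le(1+c_\mu^2C_3)\|e_0\|_\mu$ for all $n\le\tilde n$. Interpolating by (2.1) between this bound and $\|e_{n_\delta}\|_{-a}\le C\delta$ proves (2.10). □

*Proof of theorem 2.1.* Let $\ell$ and $c$ be given by lemma 2.1 with $\eta=\eta_0$. We verify (2.14) in each case.

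(i) The index $\nu=a/\kappa$ is covered. By (2.29), $d(N)\le c_\nu\varepsilon\min\{1,N^{-a/\kappa}\}$. It suffices to take $\varepsilon=c\,\varepsilon_0/c_\nu$.

(ii) Take $\varepsilon=\varepsilon_0\min\{1,c\}/c_\mu$ and $N_*=(\varepsilon/E)^{\kappa/(a-\kappa\mu)}\ge1$. Then

$$E=\varepsilon N_*^{\mu-a/\kappa},\qquad \delta_*=N_*^{-a-a/\kappa}.$$

For $N\le N_*$, (2.29) gives

$$d(N)\le c_\mu\varepsilon\min\{1,N^{-a/\kappa}\}\le\varepsilon_0\ell(N).$$

For $N>N_*$ it gives

$$d(N)\le c_\mu EN_*^{-\mu}=c_\mu\varepsilon N_*^a\delta_*\le\varepsilon_0N^a\delta_* .$$

So (2.14) holds with $\max\{\delta,\delta_*\}$ in place of $\delta$, and this number is also a valid noise level in (1.2). Estimate (2.11) follows from (2.10) and the identity

$$\frac{a+r}{a+\mu}+\frac{a(1+\kappa)}{a-\kappa\mu}\cdot\frac{\mu-r}{a+\mu}=\frac{a-\kappa r}{a-\kappa\mu}.$$

(iii) For $1\le\lambda\le N$ we have

$$\frac{v(\lambda)}{v(N)}\le\Big(\frac\lambda N\Big)^a,\qquad \log(3+N)\le\Big(1+\log\frac N\lambda\Big)\log(3+\lambda).$$

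Put $c'=\sup_{t\ge0}(1+t)^\sigma\exp(-at)\ge1$. Then, for all $\lambda\ge1$ and $N>0$,

$$\min\Big\{1,\frac{v(\lambda)}{v(N)}\Big\}\le c'\,\frac{\log^\sigma(3+\lambda)}{\log^\sigma(3+N)} .$$

Hence $d(N)\le c'\varepsilon\log^{-\sigma}(3+N)$, and we take $\varepsilon=c\,\varepsilon_0/c'$. The logarithmic rate follows from (2.15) with $N=\delta^{-1/(2a)}$. □

## 3. Examples

We first show that the thresholds and rates of theorem 2.1 cannot be improved by using other methods. Let $X$ be the real space of square summable sequences, with unit vectors $\phi_j$, and let $\Lambda\phi_j=j\phi_j$. Let $Y$ be the corresponding complex space, regarded as a real Hilbert space. For numbers $0<l_j\le1$ define

$$F(x)(j)=j^{-a}l_j\big(\exp(\mathrm i\,x(j)/l_j)-1\big),\qquad j=1,2,\dots. \tag{3.1}$$

Each coordinate axis is wound around a circle, so that

$$F(x+2\pi l_j\phi_j)=F(x),\qquad x\in X. \tag{3.2}$$

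Non-uniqueness along high coordinate directions also appears in [17, example 1], where the linearization is unstable in every Sobolev norm. For (3.1), by contrast, (1.3) holds with equality at every point.

For $x_0\in X$ and an arbitrary map $\Phi:Y\to X$, let

$$\Delta(\Phi)=\sup\big\{\|\Phi(y)-x\|_r:\ \|x-x_0\|_\mu\le E,\ \|F(x)-y\|\le\delta\big\}.$$

**Theorem 3.1.** *Let $a>0$. In both cases below, the operator (3.1) satisfies $\|F'(x)h\|=\|h\|_{-a}$ for all $x,h\in X$.*

*(i) If $l_j=j^{-a/\kappa}$, then $F$ satisfies (H$_\kappa$) on $X$ with $K=2$. For $\mu\ge0$ and $-a\le r\le\mu$ there is $c>0$ such that, for all $\Phi$, all $x_0$ and $0<\delta\le E\le1$,*

$$\Delta(\Phi)\ge cE^{\frac{a+r}{a+\mu}}\delta^{\frac{\mu-r}{a+\mu}},\qquad\text{and}\qquad \Delta(\Phi)\ge cE^{\frac{a-\kappa r}{a-\kappa\mu}}\ \text{ if }\mu<a/\kappa .$$

*(ii) If $l_j=\log^{-\sigma}(3+j)$, then $F$ satisfies (G$_\sigma$) on $X$. For $0\le\sigma'<\sigma$, $E>0$ and any $x_0$, it is not injective on $\{x:\|\log^{\sigma'}(3+\Lambda)(x-x_0)\|\le E\}$.*

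*Proof.* Put $\psi_j(t)=\mathrm i\,j^{-a}\exp(\mathrm it/l_j)$, so that $|\psi_j^{(n)}|=j^{-a}l_j^{-n}$. Suppose that, for each $n\le k$, the functions $\psi_j^{(n)}$ are bounded and uniformly continuous, uniformly in $j$. Since $\sup_j|h(j)|\le\|h\|$, Taylor's formula in each coordinate then shows that $F$ has the Fréchet derivatives

$$F^{(n+1)}(x)[h_0,\dots,h_n]=\big(\psi_j^{(n)}(x(j))\,h_0(j)\cdots h_n(j)\big)_j,\qquad n\le k .$$

The norm of such a diagonal multilinear map is the supremum of the moduli of its coefficients. The case $n=0$ gives $\|F'(x)h\|=\|h\|_{-a}$.

In case (i), $|\psi_j^{(n)}|\le1$ for $n\le k<\kappa$, and

$$|\psi_j^{(k)}(t)-\psi_j^{(k)}(t')|\le j^{-a}l_j^{-k}\min\{2,|t-t'|/l_j\}\le2|t-t'|^{\kappa-k}.$$

This proves (H$_\kappa$).

For the lower bounds, let $x$ satisfy $\|x-x_0\|_\mu\le E$ and $\|F(x)-F(x_0)\|\le\delta$. Both $x$ and $x_0$ are compatible with the data $y=F(x_0)$, so $\Delta(\Phi)\ge\|x-x_0\|_r/2$.

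First take $x=x_0+Ej^{-\mu}\phi_j$, where $j=\lceil J\rceil$ and $J=(E/\delta)^{1/(a+\mu)}\ge1$. Then $\|F(x)-F(x_0)\|\le Ej^{-a-\mu}\le\delta$ and $\|x-x_0\|_r\ge E(2J)^{r-\mu}$. This gives the first bound.

If $\mu<a/\kappa$, take instead $x=x_0+2\pi l_j\phi_j$, where $j=\lceil J\rceil$ and $J=(2\pi/E)^{\kappa/(a-\kappa\mu)}\ge1$. Then $F(x)=F(x_0)$ by (3.2), and

$$\|x-x_0\|_\mu=2\pi j^{\mu-a/\kappa}\le E,\qquad \|x-x_0\|_r\ge2\pi(2J)^{r-a/\kappa}.$$

This gives the second bound.

In case (ii), put $t=\log(3+j)$. We have $j^{-a}\le4^a\exp(-at)$ and $t^n\le(\sigma/a)^nn!\exp(at/\sigma)$. Therefore

$$|\psi_j^{(n)}|=j^{-a}t^{\sigma n}\le4^a(\sigma/a)^{\sigma n}(n!)^\sigma,$$

which proves (G$_\sigma$). The last assertion follows from (3.2), because $l_j\log^{\sigma'}(3+j)\to0$. □

For small $E$, $\delta\le E$ and covered $\mu$, the bounds in theorem 3.1(i) match (2.10) and (2.11) up to constants. Since $\|2\pi l_j\phi_j\|_{a/\kappa}=2\pi$ in that case, the smallness condition of theorem 2.1(i) cannot be omitted. Part (ii) with $\sigma=1$ shows that smallness of $\|e_0\|$ alone, which suffices under (1.4), is not enough even for analytic operators.

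Theorem 2.1 applies to both operators of theorem 3.1, although they violate the usual structural conditions in every ball. Indeed, $l_j\to0$ and

$$F'(x^\dagger+\pi l_j\phi_j)\phi_j=-F'(x^\dagger)\phi_j,$$

so (1.4) is impossible with $\eta<2$. By (3.2), the tangential cone condition of [6] and the lower bound $\|F(x)-F(x^\dagger)\|\ge c\|x-x^\dagger\|_{-a}$ used in [8, 9] fail as well.

**Example 3.1.** The upper bound in (2.4) cannot be required at $x^\dagger$ alone. On the same space $X$, consider the polynomial operator

$$F(x)(j)=j^{-a}x(j)-x(j)^2 .$$

It satisfies $\|F'(0)h\|=\|h\|_{-a}$. However, $F(j^{-a}\phi_j)=F(0)$, and $\|j^{-a}\phi_j\|_\mu\to0$ for every $\mu<a$.

**Example 3.2.** We consider the recovery of a $2\pi$-periodic signal $u$ and a shift $\theta$ from two blurred recordings. Let $X=\mathbb R\times L^2$, $Y=L^2\times L^2$ and $L(\theta,u)=(\theta,u-u'')$. For an integer $a\ge2$ put $H=(1-\partial_t^2)^{-a/2}$ and $S_\theta f=f(\cdot-\theta)$, and define

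$$F(\theta,u)=(Hu,\,S_\theta Hu).$$

Then

$$F'(\theta,u)(q,h)=\big(Hh,\ S_\theta(Hh-q(Hu)')\big),\qquad \|(q,h)\|_{-a}^2=q^2+\|Hh\|^2 .$$

The upper bound in (2.4) holds on bounded sets. The lower bound holds at $x^\dagger=(\theta^\dagger,u^\dagger)$ whenever $u^\dagger$ is not constant, because the two components of the derivative control $\|Hh\|$ and $|q|\,\|(Hu^\dagger)'\|$.

Condition (1.4) with $\eta<1$ fails in every ball. For $h=\cos nt$ and $x=(\theta^\dagger+\pi/n,u^\dagger)$ we have

$$\|(F'(x)-A)(0,h)\|=\sqrt2\,\|A(0,h)\| .$$

On the other hand, $\|\partial_t^aH\|\le1$, so the operator-valued map $\theta\mapsto S_\theta H$ has a Lipschitz derivative of order $a-1$. As $F$ is linear in $u$, condition (H$_{a-1}$) holds on bounded sets. Theorem 2.1 thus gives (2.10) for every covered $\mu\ge a/(a-1)$, provided $\|e_0\|_{a/(a-1)}$ is small. Lipschitz continuity of $F'$ alone would require $\mu\ge a$.

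The threshold $a/\kappa$ is a worst case over a class, and a particular operator may do better. Here (1.6) holds with $b=a-1$ and $\beta=1$, so remark 2.3 extends the estimate to every covered $\mu\ge1$ when $\|e_0\|_1$ is small.
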